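# Merging and Ensembling in Multi-Study Prediction: Why There Are Exactly Two Approaches

Claude

*Autonomous unpublished manuscript*

## Abstract

Theory for multi-study prediction is organized around two learners, one fitted to the merged data and one that averages study-specific fits. We ask whether anything singles out this pair. For linear predictors with $P\ge2$ coefficients, we prove that weighted least squares merging and ensembling are the only learners satisfying four axioms: regularity, equivariance, replication and collapsibility. The axioms mention no loss function, probability model or linearity in the outcomes. Without collapsibility there are exactly two families of learners, and no continuous path joins them. We also show that an equivariant learner computed from fewer than $\binom{P+2}{3}$ averaged study summaries can use only the statistics underlying merging, ensembling and their heterogeneity measures. This threshold is sharp to leading order. Under random effects, we derive a lower bound on the asymptotic error of smooth learners of this kind. For high-dimensional Gaussian predictors, it is attained by an average of the merged and ensemble learners, with weights determined by their transition point.

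## Introduction

An analyst with several training studies usually either pools the observations or averages models fitted to each study (Patil and Parmigiani, 2018). Guan, Parmigiani and Patil (2019) compared these strategies under random effects. They found a level of heterogeneity, the transition point, at which the advantage passes from merging to ensembling. The comparison has since been carried out for boosting (Shyr et al., 2022) and under covariate shift (Ramchandran and Mukherjee, 2021, 2026). It also arises in panel data (Pesaran and Yang, 2023). Resampling schemes that interpolate between the strategies were proposed by Loewinger et al. (2022).

This literature takes the two competitors as given, and with one predictor there is little reason to prefer them. If study $k$ has sum of squares $S_k$ and slope $\hat\beta_k$, the learners

$$\sum_k S_k^{a}\hat\beta_k\Big/\sum_k S_k^{a} \tag{1}$$

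run continuously from ensembling at $a=0$ to merging at $a=1$. All of them satisfy the axioms used below. One might expect still more possibilities with several predictors. We show that the intermediate learners disappear instead.

The closest earlier results are axiomatic. Our replication axiom is a two-sided form of the consistency axiom of Young (1975). Barczy and Páles (2024) used related conditions to characterize estimating equations for a scalar parameter, and left vector parameters for future work. Hamze Bajgiran and Owhadi (2021) characterized weighted averages of vectors by requiring the aggregate of a union to lie on the segment between the aggregates of its parts. That requirement excludes merging. Linear and logarithmic opinion pools resemble ensembling and merging, but are characterized by different axioms (McConway, 1981; Genest, 1984). The nearest analogue of our dichotomy is due to Molnár (2019), who showed that an associativity condition singles out the arithmetic and harmonic means among symmetric Kubo–Ando operator means. That class consists of monotone binary operations on positive operators, whereas a learner can be any function of the raw data.

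In this paper, we give one set of axioms whose solutions are merging and ensembling, and we classify the nonlinear learners that appear when one axiom is removed. We then give a second characterization based on the size of the summaries that studies share. Finally, we use it to extend the transition point comparison from two learners to a whole class.

## Problem Definition

### General Notation

A *study* is a pair $z=(X,Y)$, where $X\in\mathbb R^{N\times P}$ has rank $P$ and $Y\in\mathbb R^N$. The columns of $X$ may be basis expansions of the original predictors. For study $k$, of size $N_k$, let

$$S_k=X_k^TX_k,\qquad V_k=S_k^{-1},\qquad \hat\beta_k=V_kX_k^TY_k.$$

A *collection* is a nonempty finite multiset of studies, and $\mathcal A+\mathcal B$ is the union of two collections, counting multiplicities. A *learner* $T$ assigns a coefficient vector $T(\mathcal A)\in\mathbb R^P$ to every collection. For $K$ studies with weights $w_k$, the merged and ensemble learners are

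$$\hat\beta_{merge}=\Big(\sum_k w_kS_k\Big)^{-1}\sum_k w_kX_k^TY_k,\qquad \hat\beta_{ens}=\frac{\sum_k w_k\hat\beta_k}{\sum_k w_k}. \tag{2}$$

Weights are equal unless stated otherwise. We write $e_j$ for the $j$th coordinate vector.

### Axioms for Multi-Study Learners

For an invertible matrix $M$ and $t\in\mathbb R^P$, let $g=(M,t)$ act on each study of a collection by

$$g(X,Y)=(XM^{-1},\;Y+XM^{-1}t).$$

This recodes the predictors and adds a common linear signal to the outcomes. We write $Mz$ when $t=0$, and speak of translation by $t$ when $M=I$.

- **A1 (Regularity).** For fixed $K$ and sample sizes, $T$ is continuous in the data. A single study with $Y=0$ gives $T=0$.
- **A2 (Equivariance).** $T(g\mathcal A)=MT(\mathcal A)+t$ for all $g=(M,t)$.
- **A3 (Replication).** $T(\mathcal A+\mathcal B)=T(\mathcal A)$ if and only if $T(\mathcal B)=T(\mathcal A)$.
- **A4 (Collapsibility).** Suppose that in every study the last column of $X_k$ is orthogonal to the other columns. Then the first $P-1$ coordinates of $T$ are unchanged when these last columns are replaced by any other nonzero columns with the same property.

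Under A2, predictions do not depend on units, contrasts or the choice of a spline basis. Under A3, new studies leave the fit unchanged exactly when they reproduce it on their own. Under A4, the choice of an adjustment variable is irrelevant to the other coefficients when it is orthogonal to their predictors in every study.

### Additive Learners

A learner is *additive of size $d$* if

$$T=\Psi\Big\{\frac1K\sum_{k=1}^K\phi(S_k,\hat\beta_k)\Big\}, \tag{3}$$

where $\phi$ is continuous with values in $\mathbb R^d$ and $\Psi$ is continuous on the convex hull of the range of $\phi$. Neither function depends on $K$. Such a learner can be updated from running totals, or computed in one round when sites disclose only a sum. Both equally weighted learners in (2) are additive of size $O(P^2)$.

### Data Generating Model and Performance Metric

A probability model is needed only for Theorem 4 and Corollary 1. There we assume independent and identically distributed studies with

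$$Y_k=X_k(\beta+\gamma_k)+\epsilon_k. \tag{4}$$

Given $X_k$, the vectors $\gamma_k\sim N(0,G)$ and $\epsilon_k\sim N(0,\sigma_\epsilon^2I)$ are independent. The matrix $G$ may be singular, $\sigma_\epsilon^2>0$, and $E\|S_k\|^2+E\|V_k\|<\infty$. As in Guan et al. (2019), heterogeneity is measured by $\overline{\sigma^2}=tr(G)/P$.

We call (3) *smooth* if $\phi$ is differentiable in its second argument, $\phi(S_k,\hat\beta_k)$ has finite second moments, and $\Psi$ has an extension that is differentiable at $E\phi$. We compare learners through the covariance $\Sigma_T$ of the limiting distribution of $\sqrt K(T-\beta)$ as $K\to\infty$. For a test design $X_0$, the limiting distribution of $K\|X_0(T-\beta)\|_2^2$ has mean $tr(X_0^TX_0\Sigma_T)$.

## Results

### Overview

Theorem 1 characterizes the learners in (2). It is deduced from Theorem 2, which does not assume collapsibility. Theorem 3 classifies small additive learners using equivariance alone. Theorem 4 bounds their error, and Corollary 1 evaluates the bound for Gaussian predictors. All proofs are in Appendix A.

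### Main Results: Axiomatic Characterization

**Theorem 1.** *Suppose $P\ge2$ and $T$ satisfies A1–A4. Then there are nonzero numbers $w(N)$ such that, with $w_k=w(N_k)$, either $T=\hat\beta_{merge}$ on every collection or $T=\hat\beta_{ens}$ on every collection. Conversely, both learners satisfy A1–A4 for any positive $w(N)$.*

On studies of equal size, the axioms leave exactly two learners: least squares on the merged data, and the simple average of the study-specific least squares fits. The use of least squares is part of the conclusion.

To describe what remains without A4, define a *residual transform* to be a continuous map $\xi(X,Y)$ into the column space of $X$ such that $\xi(X,0)=0$ and $\xi(XM,Y)=\xi(X,Y)$ for all invertible $M$.

**Theorem 2.** *Suppose $P\ge2$ and $T$ satisfies A1–A3.*

1. *There are a real number $a$ and a residual transform $\xi$ for which one of the following holds. Either, on every collection, $T$ is the unique solution $b$ of*

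$$\sum_k(\det S_k)^a\,X_k^T\,\xi(X_k,Y_k-X_kb)=0\qquad\text{(merging type)}, \tag{5}$$

*or, on every collection, $T$ is the unique solution of*

$$\sum_k(\det S_k)^a\,V_kX_k^T\,\xi(X_k,Y_k-X_kb)=0\qquad\text{(ensembling type)}. \tag{6}$$

2. *No learner has both types. If $T_s$, $0\le s\le1$, satisfy A1–A3 and $s\mapsto T_s(\mathcal A)$ is continuous for every $\mathcal A$, then all $T_s$ have the same type.*

Equation (5) includes merged $L_q$ regression for $1<q<\infty$. Equation (6) includes the equally weighted ensemble of any regular, equivariant single-study learner $\ell$, by taking $\xi=X\ell(X,Y)$. By part 2, every continuous interpolation between merging and ensembling must violate one of A1–A3 along the way. The family (1) shows that $P\ge2$ is necessary.

### Main Results: Additive Learners

We now drop A3 and A4. Consider the following statistics of study $k$:

$$1,\quad\hat\beta_k,\quad\hat\beta_k\hat\beta_k^T,\quad V_k;\qquad\qquad S_k,\quad S_k\hat\beta_k,\quad\hat\beta_k^TS_k\hat\beta_k. \tag{7}$$

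Averages of the first group give the ensemble, the spread of the fits around it, and their mean sampling covariance up to the factor $\sigma_\epsilon^2$. Averages of the second group give the merged learner and, up to scale, Cochran's heterogeneity statistic.

**Theorem 3.** *Suppose $P\ge4$ and $T$ is additive of size $d$ and satisfies A2.*

1. *If $d<\binom{P+2}{3}$, then $T$ is a function of finitely many averages $K^{-1}\sum_k q(\det S_k)\,u_k$, where $q$ is continuous and $u_k$ is an entry of one of the statistics in (7).*

2. *This conclusion fails for $d=\binom{P+2}{3}+\binom{P+1}{2}$. With $\bar V=K^{-1}\sum_kV_k$, a counterexample is*

$$T^\dagger=\frac1{(P+2)K}\sum_k\big\{2V_k\bar V^{-1}+tr(V_k\bar V^{-1})I\big\}\hat\beta_k. \tag{8}$$

The list (7) has about $3P^2/2$ distinct entries. Apart from reweighting studies by their determinants, larger summaries give an equivariant learner no new information until their size reaches about $P^3/6$.

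For the next result, write $S=S_1$ and let $E_\delta$ denote expectation conditional on $\delta=\det S$. Define

$$\bar S=E_\delta S,\qquad D=\bar S^{-1}S-I,\qquad \Delta_b=E_\delta(DGD^T),\qquad \Delta_w=\sigma_\epsilon^2\{E_\delta(S^{-1})-\bar S^{-1}\}.$$

Let $\Delta_b:\Delta_w$ be the parallel sum of Anderson and Duffin (1969). It is the symmetric matrix satisfying

$$x^T(\Delta_b:\Delta_w)x=\min_{u+v=x}\,(u^T\Delta_bu+v^T\Delta_wv).$$

**Theorem 4.** *Suppose $P\ge4$ and Model (4) holds. If $T$ is a smooth additive learner of size $d<\binom{P+2}{3}$ satisfying A2, then $\sqrt K(T-\beta)\to N(0,\Sigma_T)$ in distribution, and*

$$\Sigma_T\succeq\{E(\Omega^{-1})\}^{-1},\qquad \Omega=G+\sigma_\epsilon^2\bar S^{-1}+(\Delta_b:\Delta_w).$$

Given $\delta$, the matrix $\Delta_b$ is the extra between-study variance of merging, and $\Delta_w$ is the extra within-study variance of ensembling. A transition point compares these two costs. By Theorem 4, every learner in the class, linear or not, pays at least their parallel sum.

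### Special Case: Gaussian Predictors

Suppose every study has $n>P+1$ independent $N(0,I_P)$ rows. As $K\to\infty$, the transition point between merging and ensembling for an isotropic test design is

$$\tau=\sigma_\epsilon^2/(n-P-1),$$

as (14) below confirms. Define $h=n\overline{\sigma^2}/\sigma_\epsilon^2$ and $R(T)=n\,tr(\Sigma_T)/(P\sigma_\epsilon^2)$.

**Corollary 1.** *Let $n,P\to\infty$ with $P/n\to y\in(0,1)$ and $h>0$ fixed, and define*

$$R_*=1+h+\frac{yh}{1+(1-y)h}.$$

1. *If $G=\overline{\sigma^2}I$, every sequence of learners satisfying the conditions of Theorem 4 has $\liminf R(T)\ge R_*$.*

2. *For any $G$ with $tr(G)/P=\overline{\sigma^2}$, the learner*

$$T=\frac{\tau\,\hat\beta_{merge}+\overline{\sigma^2}\,\hat\beta_{ens}}{\tau+\overline{\sigma^2}} \tag{9}$$

*satisfies those conditions and has $R(T)\to R_*$.*

3. *If $G=\overline{\sigma^2}I$, generalized least squares with known variance components has a limiting error $R_{LME}$ with $1<R_*/R_{LME}<2$. The supremum of this ratio over $y$ and $h$ is $2$.*

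Thus (9) is asymptotically minimax within the class, over all $G$ with a given $\overline{\sigma^2}$. The transition point is the heterogeneity at which this learner weights merging and ensembling equally.

### Interpretation

Under A1 and A2, replication forces each study to express its disagreement with a candidate $b$ through $P$ numbers, which are then added across studies. These numbers must transform linearly when the predictors are recoded. Up to a determinant factor, there are only two ways to do so. They can transform like a displacement $\hat\beta_k-b$, which leads to ensembling, or like a gradient $X_k^T(Y_k-X_kb)$, which leads to merging. When $P=1$, the determinant factor absorbs the difference and produces the family (1).

Other learners give up an axiom. Generalized least squares with fixed $G=\overline{\sigma^2}I\ne0$ satisfies A1, A3 and A4, but depends on the coding of the predictors. An average such as (9) satisfies A1, A2 and A4, but not A3.

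For an example of the latter failure, take $\overline{\sigma^2}=\tau$ and two studies with $(S_k,\hat\beta_k)$ equal to $(I,5e_1)$ and $(3I,-3e_1)$. Merging gives $-e_1$ and ensembling gives $e_1$, so (9) gives $0$. A third study $(4I,0)$ reproduces this fit exactly. Nevertheless, adding it moves the fit to $\frac12(-\frac12+\frac23)e_1=e_1/12$.

## Discussion

Merging and ensembling are singled out in two ways: by a short list of axioms, and by the information available to a small equivariant summary. The axioms do not imply low prediction error. For example, at $y=1/2$ and $h=2$, both learners have limiting error $4$. Giving up replication reduces this to $R_*=3.5$, while the mixed effects model has $R_{LME}=2+\sqrt2$.

Two common variants fit into the framework. Ridge penalties can be represented by pseudo-observations in each study, in which case the merged penalty is the sum of the study penalties. If study-specific intercepts are removed by taking contrasts, the theorems apply to the remaining slopes.

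The results concern learners that return a linear predictor from full-rank studies. Learners that treat a known set of predictors differently are equivariant under a smaller group and are not classified here. Theorem 3 assumes that the summaries depend on the data through $(S_k,\hat\beta_k)$, which is sufficient in Model (4) when $\sigma_\epsilon^2$ is known. The error bounds let $K\to\infty$ first, and (9) treats $\overline{\sigma^2}/\sigma_\epsilon^2$ as known. We have not studied finite-sample performance by simulation.

## Appendix A: Calculations and Proofs

### Facts on Groups and Representations

Let $SL_P$ be the group of real $P\times P$ matrices of determinant one. We use three classical facts. F1 is due to Pontryagin; see Montgomery and Zippin (1955). For F2 and F3, see Goodman and Wallach (2009, Chapters 3, 7 and 12).

**F1.** A connected Hausdorff abelian topological group that is locally homeomorphic to $\mathbb R^P$ is isomorphic to $\mathbb R^j\times(\mathbb R/\mathbb Z)^{P-j}$ for some $j$.

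**F2.** Continuous finite-dimensional representations of $SL_P$ are direct sums of irreducible ones. These are indexed by highest weights $\sum_{j<P}m_j\varpi_j$, with integers $m_j\ge0$. By Weyl's formula, the dimension increases strictly in each $m_j$ and equals $\binom Pj$ for $\varpi_j$. In particular, a nontrivial real representation of dimension $P$ is $M\mapsto M$ or $M\mapsto M^{-T}$ in a suitable basis.

**F3 (Cartan–Helgason).** An irreducible finite-dimensional representation occurs among the continuous functions on $SL_P/SO_P$ if and only if all $m_j$ are even. It then occurs exactly once.

### Proof of Theorem 2

**Step 1: a group of collections.** Passing from a consistency axiom to an abelian group is a device from voting theory; see, for example, Pivato (2013).

Call $\mathcal A$ *null* if $T(\mathcal A)=0$, and let $\overline{\mathcal A}=(-I)\mathcal A$. The collection $\mathcal A+\overline{\mathcal A}$ is fixed by $-I$, so it is null by A2. By A3, if $\mathcal C$ is null, then $\mathcal A+\mathcal C$ is null exactly when $\mathcal A$ is.

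Write $\mathcal A\sim\mathcal B$ if $\mathcal A+\overline{\mathcal B}$ is null. This relation is reflexive, symmetric and compatible with addition. It is transitive because

$$(\mathcal A+\overline{\mathcal B})+(\mathcal B+\overline{\mathcal C})=(\mathcal A+\overline{\mathcal C})+(\mathcal B+\overline{\mathcal B}).$$

The classes $[\mathcal A]$ therefore form an abelian group $\mathcal H$. Its zero is the class of null collections, and $-[\mathcal A]=[\overline{\mathcal A}]$. By A3, any number of copies of $\mathcal A$ gives the same fit as $\mathcal A$. Hence $\mathcal H$ has no nonzero element of finite order.

**Step 2: local coordinates.** Fix a design $X_*$. For $\eta\in\mathbb R^P$, let $z_\eta=(X_*,X_*\eta)$ and $\iota(\eta)=[z_\eta]$. By A1, $\iota(0)=0$.

The transformation $(-I,\eta-\eta')$ exchanges $z_\eta$ and $\overline{z_{\eta'}}$. By A2,

$$T(z_\eta+\overline{z_{\eta'}})=(\eta-\eta')/2,$$

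so $\iota$ is injective. Let $U_r=\{\iota(\eta):\|\eta\|<r\}$.

*Claim. If $\mathcal A_0$ is null and $r>0$, then $[\mathcal A]\in U_r$ for every sufficiently small perturbation $\mathcal A$ of the data in $\mathcal A_0$.*

Let $\Phi_{\mathcal A}(\eta)=T(\mathcal A+\overline{z_\eta})$ and $\Phi_0=\Phi_{\mathcal A_0}$, so that $\Phi_0(0)=0$. Suppose $\Phi_0(\eta)=\Phi_0(\eta')=b$. Translation by $-b$ sends $\overline{z_\eta}$ to $\overline{z_{\eta+b}}$. Thus $\iota(\eta+b)$ and $\iota(\eta'+b)$ both equal the class of the translated $\mathcal A_0$, and $\eta=\eta'$.

So $\Phi_0$ is continuous and injective. By invariance of domain, it maps $\{\|\eta\|<r\}$ homeomorphically onto an open set, which contains a closed ball $B$ centered at zero. For $\mathcal A$ near $\mathcal A_0$, the function $\Phi_{\mathcal A}$ is uniformly close to $\Phi_0$ on $\{\|\eta\|\le r\}$. Then

$$x\mapsto x-\Phi_{\mathcal A}(\Phi_0^{-1}(x))$$

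maps $B$ into itself. Brouwer's fixed point theorem gives $\eta$ with $\|\eta\|<r$ and $\Phi_{\mathcal A}(\eta)=0$. This says $[\mathcal A]=\iota(\eta)$ and proves the claim.

**Step 3: an estimating equation.** Apply the claim to $z_0+\overline{z_0}$. For each $r$, it gives $r'$ with $U_{r'}-U_{r'}\subset U_r$. The sets $U_r$ are therefore a neighborhood base at zero for a group topology on $\mathcal H$. This topology is Hausdorff because $\bigcap_rU_r=\{0\}$.

Applying the claim to $z+\bar z$ shows that $z\mapsto[z]$ is continuous at each study $z$. Hence $\iota$ maps the closed unit ball homeomorphically onto a neighborhood of zero, and $\mathcal H$ is locally homeomorphic to $\mathbb R^P$. The path $s\mapsto[(X,sY)]$ joins the class of any study to zero, so $\mathcal H$ is connected. By F1 and the absence of elements of finite order, $\mathcal H\cong\mathbb R^P$.

Under this identification, $\psi(z)=[z]$ is a continuous function whose values span $\mathbb R^P$, and $\psi(X,0)=0$. Translating by $-b$ gives

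$$T(\mathcal A)=b\iff\sum_k\psi(X_k,Y_k-X_kb)=0. \tag{10}$$

**Step 4: the effect of recoding.** An invertible $M$ preserves null collections and commutes with addition and with the bar operation. It therefore induces an automorphism $\rho(M)$ of $\mathcal H$, with

$$\psi(Mz)=\rho(M)\psi(z).$$

Taking $z=z_\eta$ shows that $\rho(M)$ is continuous at zero, and hence linear. Since the values of $\psi$ span, $\rho(M)$ is also continuous in $M$. Thus $\rho$ is a continuous representation of dimension $P$.

For a finite matrix group $\Gamma$, we have

$$\rho(\Gamma)\text{ fixes a nonzero vector}\iff\Gamma\text{ fixes a nonzero vector}. \tag{11}$$

To see this, let $\mathcal O(z)=\sum_{M\in\Gamma}Mz$. The left side fails exactly when $\sum_{M\in\Gamma}\rho(M)=0$, that is, when every $\mathcal O(z)$ is null. If $\Gamma$ fixes only zero, every $\mathcal O(z)$ is null by A2. If $\Gamma$ fixes $t\ne0$, translating $z$ by $t$ adds $t$ to $T(\mathcal O(z))$, so some $\mathcal O(z)$ is not null.

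Since $P\ge2$, the diagonal sign matrices of determinant one fix only zero. By (11), $\rho$ is nontrivial on $SL_P$. By F2, we may choose the basis of $\mathcal H$ so that $\rho=\kappa$ on $SL_P$, where $\kappa(M)=M$ or $\kappa(M)=M^{-T}$.

For general $M$, the matrix $\kappa(M)^{-1}\rho(M)$ commutes with all of $SL_P$, because $SL_P$ is a normal subgroup. It is therefore a scalar, and this scalar is a continuous multiplicative function of $\det M$. It equals $|\det M|^c$ or $\operatorname{sign}(\det M)|\det M|^c$ for some real $c$.

The sign can be removed as follows.

- Suppose $P\ge3$, and let $\Gamma$ consist of the diagonal sign matrices with first entry $1$. This group fixes $e_1$. If the sign were present, $\rho(M)$ would multiply coordinate $j$ by $\prod_{i\ne j}M_{ii}$. For each $j$, this product is $-1$ for some $M\in\Gamma$, contradicting (11).
- Suppose $P=2$, and let $J$ be rotation by a right angle. Since $JMJ^{-1}=(\det M)M^{-T}$, changing basis by $J$ removes the sign, exchanges the two forms of $\kappa$, and changes $c$.

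We conclude that $\psi(XM^{-1},Y)=|\det M|^c\kappa(M)\psi(X,Y)$. Let $a=-c/2$ and $S=X^TX$, and define

$$\xi=\begin{cases}(\det S)^{-a}XS^{-1}\psi&\text{if }\kappa(M)=M^{-T},\\ (\det S)^{-a}X\psi&\text{if }\kappa(M)=M.\end{cases}$$

Recoding sends $S$ to $M^{-T}SM^{-1}$, so it leaves $\xi$ unchanged. Thus $\xi$ is a residual transform, and (10) becomes (5) in the first case and (6) in the second.

**Step 5: separation of the types.** Let $F=\begin{pmatrix}1&1\\1&0\end{pmatrix}$, so that $F^2=F+I$. Let $\mathcal F$ be the list of six matrices $diag(B,\pm I_{P-2})$ with $B\in\{I,F,-F^2\}$, allowing repetitions when $P=2$. Let $\mathcal F^*$ be the list of their inverse transposes. All determinants are $\pm1$, and

$$\sum_{M\in\mathcal F}M=0,\qquad\sum_{M\in\mathcal F^*}M=diag(4F^{-1},0)\ne0.$$

For these matrices, the summand in (6) transforms by $M$ and the summand in (5) by $M^{-T}$. In either case its values span $\mathbb R^P$, since their span is nonzero and invariant under $SL_P$.

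A learner of ensembling type therefore has $T(\sum_{M\in\mathcal F}Mz)=0$ for all $z$, while a learner of merging type does not. With $\mathcal F^*$ the roles are reversed. So the types are disjoint, and each is closed under pointwise limits among learners satisfying A1–A3. Part 2 follows because $[0,1]$ is connected. ∎

### Proof of Theorem 1

With positive weights, each learner in (2) is the unique root of an equation that is a sum over studies, which gives A3. Axioms A1 and A2 are immediate. Axiom A4 holds because the matrices $S_k$ are then block diagonal.

Now assume A1–A4, and let $\psi$ be the summand in (5) or (6). A prime denotes the first $P-1$ coordinates of a vector or columns of a design.

In the setting of A4, $T'$ is also unchanged if we add to each $Y_k$ a vector $v_k$ orthogonal to $X_k'$. When all $v_k\ne0$, replace the last columns by the $v_k$, translate by $e_P$, and restore the original columns. In general, write each $v_k$ as a sum of two nonzero such vectors.

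Let $x$, $\tilde x$ and $v$ be orthogonal to $X'$, with $x,\tilde x\ne0$. Consider the four studies

$$\big([X',\pm\tilde x],\,Y+v\big),\qquad\big([-X',\pm x],\,Y\big).$$

This collection is unchanged by reversing the sign of the last predictor, so the last coordinate of $T$ is zero. The other coordinates do not depend on $(\tilde x,v)$. They vanish at $(\tilde x,v)=(x,0)$, where the collection is fixed by $-I$. Hence the collection is null.

Reversing the sign of a column reverses the corresponding coordinate of $\psi$. The estimating equation for the four studies therefore gives

$$\psi'([X',\tilde x],Y+v)=\psi'([X',x],Y). \tag{12}$$

Taking $\tilde x=2x$ and $v=0$ gives $4^a\psi'=\psi'$. By uniqueness of the root, $\xi$ is nonzero for some study. Choosing an orthogonal basis of its column space with first vector $\xi$ makes $\psi'\ne0$. Hence $a=0$.

The transform $\xi(X,Y)$ depends on $X$ only through its column space $U$, so we write it as $\xi_U(Y)$. Let $\Pi$ denote orthogonal projection. For orthonormal designs, (12) says that

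$$\Pi_H\,\xi_{\tilde U}(Y+v)=\Pi_H\,\xi_U(Y) \tag{13}$$

whenever $H\subset U\cap\tilde U$ has dimension $P-1$ and $v\perp H$.

First take $\tilde U=U$ and $v\perp U$. Varying $H$ gives $\xi_U(Y)=\xi_U(\Pi_UY)$.

Next take $0\ne v\in U$ and $H=U\cap v^\perp$. Then $\xi_U(Y+v)-\xi_U(Y)$ is a multiple of $v$. In particular, $\xi_U(v)=c(v)v$ for a scalar $c(v)$. For linearly independent $v,\tilde v\in U$, the vector $c(v)v-c(\tilde v)\tilde v$ must be a multiple of $v-\tilde v$, so $c(v)=c(\tilde v)$. Since $P\ge2$, it follows that $\xi_U=c_U\Pi_U$ for a constant $c_U$.

By (13), $c_U=c_{\tilde U}$ whenever $U$ and $\tilde U$ share a subspace of dimension $P-1$. Any two $P$-dimensional subspaces of $\mathbb R^N$ are joined by a chain of such pairs. Thus $c_U=w(N)$, and (5) and (6) become

$$\sum_kw_kX_k^T(Y_k-X_kb)=0,\qquad\sum_kw_k(\hat\beta_k-b)=0.$$

Uniqueness of the root implies that $w(N)\ne0$ and that the relevant expression in (2) is defined. ∎

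### Proof of Theorem 3

The reduction to an invariant function space follows an idea used to classify exponential families with location and scale parameters (Ferguson, 1962). Write $(S,\theta)$ for the argument of $\phi$. The transformation $(M,t)$ sends it to $(M^{-T}SM^{-1},M\theta+t)$.

**Step 1: an invariant summary.** For a finitely supported probability measure $\pi$, define $T(\pi)=\Psi(\int\phi\,d\pi)$. Equivariance extends from rational masses to all such $\pi$ by continuity.

Let $\mathcal N$ be the set of finitely supported signed measures $\nu$ of total mass zero such that $T(\pi)=T(\tilde\pi)$ whenever $\tilde\pi-\pi$ is a multiple of $\nu$. This set is invariant under all $(M,t)$ and closed under scalar multiplication.

It is also closed under addition. Suppose $\tilde\pi-\pi=\nu_1+\nu_2$ with $\nu_i\in\mathcal N$. Mix both $\pi$ and $\tilde\pi$ with a fraction $s>0$ of the uniform measure on the union of the four supports. We can pass between the mixtures by alternately adding $(1-s)\nu_1/m$ and $(1-s)\nu_2/m$. For large $m$, all masses stay positive, so no step changes $T$. Letting $s\to0$ gives $T(\pi)=T(\tilde\pi)$.

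Let $\mathcal E$ be the space of functions annihilated by $\mathcal N$. Since $\mathcal N$ contains every finitely supported measure annihilating $1,\phi_1,\dots,\phi_d$,

$$1\in\mathcal E\subset\operatorname{span}(1,\phi_1,\dots,\phi_d).$$

The space $\mathcal E$ is invariant. By linear duality its annihilator is $\mathcal N$, so $T(\pi)$ depends only on the integrals $\int f\,d\pi$ for $f\in\mathcal E$.

**Step 2: polynomials in $\theta$.** The action on $\mathcal E$ is continuous, because evaluations at finitely many points provide coordinates. Translation by $v$ therefore acts as $\exp(\partial_v)$, where the directional derivative $\partial_v$ maps $\mathcal E$ into itself and is linear in $v$. Conjugation by $M=2I$ shows that $\partial_v$ is similar to $2\partial_v$, so it is nilpotent. Hence every $f\in\mathcal E$ is a polynomial in $\theta$.

**Step 3: the possible polynomials.** Fix $\delta>0$ and restrict to the set $\det S=\delta$, which is a copy of $SL_P/SO_P$. Let $\mathcal E_j$ be the space of the parts of degree $j$ in $\theta$ of the restricted functions. It is an $SL_P$-equivariant image of $\mathcal E$. Since $\mathcal E$ contains the constants, each nontrivial irreducible component of $\mathcal E_j$ has dimension at most $d$.

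Weyl's formula gives the following dimensions.

| Highest weight | Dimension |
|---|---|
| $3\varpi_1$ | $\binom{P+2}{3}$ |
| $\varpi_1+\varpi_2$ | $P(P^2-1)/3$ |
| $\varpi_1+2\varpi_{P-1}$ | $P(P-1)(P+2)/2$ |
| $2\varpi_j$, $2\le j\le P-2$ | $\frac1{P+1}\binom{P+1}{j}\binom{P+1}{j+1}\ge P^2(P^2-1)/12$ |

For $P\ge4$, each is at least $\binom{P+2}{3}>d$. These representations, their duals, and those with larger coefficients $m_j$ are therefore absent from every $\mathcal E_j$.

By F3, only the weights $0$, $2\varpi_1$ and $2\varpi_{P-1}$ can occur in $\mathcal E_0$. They are realized by the constants and the entries of $S$ and $V=S^{-1}$. These three spaces are nonisomorphic and irreducible, so their sum is direct. Since $\mathcal E$ is closed under differentiation, every polynomial coefficient of $f\in\mathcal E$ lies in $\mathcal E_0$. Thus

$$f(S,\theta)=p(\theta)+tr\{B(\theta)S\}+tr\{C(\theta)V\},$$

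where $p$ is a polynomial and $B$, $C$ are symmetric matrices of polynomials.

Next consider $\mathcal E_1$. Up to duality, the products $V_{ij}\theta_l$ span the sum of the first two representations in the table. The products $S_{ij}\theta_l$ span the sum of the third representation and the space spanned by the entries of $S\theta$. Hence $\mathcal E_1$ lies in the span of the entries of $\theta$ and $S\theta$.

Apply this to $f(S,t+\theta)$ for each $t$. It shows that $C$ is constant and that

$$\partial_jB(t)=\tfrac12\{b(t)e_j^T+e_jb(t)^T\}$$

for a vector $b(t)$ of polynomials. For $i\ne j$, the $(j,j)$ and $(i,j)$ entries of $\partial_i\partial_jB=\partial_j\partial_iB$ give $\partial_ib_j=0$ and $\partial_ib_i=\partial_jb_j$. Therefore $b(t)=b_0+ct$ for a constant $c$, and

$$tr\{B(\theta)S\}=tr\{B(0)S\}+b_0^TS\theta+\tfrac c2\,\theta^TS\theta.$$

For $j\ge3$, the space $\mathcal E_j$ now consists of homogeneous polynomials in $\theta$ alone. The space of all such polynomials is irreducible, with dimension at least $\binom{P+2}{3}$. So $\mathcal E_j=0$, and $p$ has degree at most two.

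Every $f\in\mathcal E$ is thus a linear combination of the distinct entries of (7), with coefficients depending on $\delta$. These entries are linearly independent on $\det S=1$ and homogeneous in $S$. The coefficients can therefore be recovered from finitely many values $f(\delta^{1/P}S^{(i)},\theta^{(i)})$, and are continuous in $\delta$. This proves part 1.

**Step 4: sharpness.** The learner (8) is obtained by averaging the symmetric tensor

$$V_{ij}\theta_l+V_{jl}\theta_i+V_{li}\theta_j,$$

contracting it with $(\bar V^{-1})_{jl}$, and dividing by $P+2$. It is therefore additive of the stated size. Its matrix weights sum to $I$ and are conjugated by $M$ under recoding, so A2 holds.

Take $V_1=I$, $V_2=diag(1,4,\frac12,\frac12,1,\dots,1)$ and $\hat\beta_1=-\hat\beta_2=e_1$. Then $T^\dagger=e_1/\{15(P+2)\}$. Both determinants equal one, and $\sum_k\hat\beta_k=\sum_kS_k\hat\beta_k=0$. Reversing the signs of both estimates preserves every average in part 1 but reverses $T^\dagger$. ∎

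### Proof of Theorem 4

We keep the notation of the preceding proof. The mean $m=E\phi$ lies in the convex hull of the range of $\phi$, so $m=\int\phi\,d\pi$ for some finitely supported $\pi$. Then $\int f\,d\pi=Ef$ for all $f\in\mathcal E$.

The law of $(S_1,\hat\beta_1)$ is invariant under $g=(-I,2\beta)$. Hence $\pi$ and $g\pi$ have the same integrals on $\mathcal E$, so $T(\pi)=2\beta-T(\pi)$ and $\Psi(m)=\beta$. The delta method now gives asymptotic normality, with $\Sigma_T=E(\chi\chi^T)$ and

$$\chi=\nabla\Psi(m)\,(\phi-m).$$

Each $\nu\in\mathcal N$ is a multiple of a difference $\pi_1-\pi_2\in\mathcal N$ of probability measures. Differentiating

$$T\{(1-s)\pi+s\pi_1\}=T\{(1-s)\pi+s\pi_2\}$$

at $s=0$ gives $\int\chi\,d\nu=0$. So the entries of $\chi$ lie in $\mathcal E$.

Differentiating $\Psi\{\int\phi(S,\theta+t)\,d\pi\}=\beta+t$ at $t=0$ gives $\int\nabla_\theta\chi\,d\pi=I$. The entries of $\nabla_\theta\chi$ also lie in $\mathcal E$, so $E\nabla_\theta\chi=I$.

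Let $r=\theta-\beta$. By the description of $\mathcal E$, there are matrices $H$ and $L$, depending only on $\delta$, such that

$$\chi=(H+LD)r+\text{terms even in }r.$$

Given $S$, the law of $r$ is symmetric, so the odd and even parts are uncorrelated. Symmetry and $E_\delta D=0$ also reduce $E\nabla_\theta\chi=I$ to $EH=I$.

Write $r=\gamma+\varepsilon$, where $\varepsilon\sim N(0,\sigma_\epsilon^2V)$ given $S$. Then

$$(H+LD)r=H(\gamma+\bar S^{-1}S\varepsilon)+L\,D\gamma+(L-H)\,D\varepsilon.$$

Given $\delta$, the vectors $\gamma+\bar S^{-1}S\varepsilon$, $D\gamma$ and $D\varepsilon$ are uncorrelated, because $SV=I$ and $E_\delta D=0$. Their covariances are $G+\sigma_\epsilon^2\bar S^{-1}$, $\Delta_b$ and $\Delta_w$. By the definition of the parallel sum,

$$L\Delta_bL^T+(H-L)\Delta_w(H-L)^T\succeq H(\Delta_b:\Delta_w)H^T.$$

Therefore $\Sigma_T\succeq E(H\Omega H^T)$.

Since $\Omega^{-1}\preceq\bar S/\sigma_\epsilon^2$, the matrix $C=\{E(\Omega^{-1})\}^{-1}$ is well defined. Using $EH=I$,

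$$0\preceq E\{(H-C\Omega^{-1})\Omega(H-C\Omega^{-1})^T\}=E(H\Omega H^T)-C.\qquad∎$$

### Proof of Corollary 1

The Wishart moments are $ES=nI$, $ES^2=n(n+P+1)I$ and $EV=I/(n-P-1)$. We also use two standard limits (Bai and Silverstein, 2010). The spectral distribution of $S/n$ converges to the Marchenko–Pastur law $\mu_y$, and its extreme eigenvalues converge to $(1\pm\sqrt y)^2$.

**Part 1.** For $j=1,2,-1$, the nonnegative variables $P^{-1}tr\{(S/n)^j\}$ converge in probability to $1$, $1+y$ and $1/(1-y)$. Their means have the same limits, so convergence holds in $L^1$. Their conditional means $m_j$ given $\delta$ therefore also converge in $L^1$ to these limits.

The conditional law of $S$ is orthogonally invariant. Hence $n\Omega/\sigma_\epsilon^2=\omega I$, where

$$\omega=h+\frac1{m_1}+\Big[\,h\Big(\frac{m_2}{m_1^2}-1\Big):\Big(m_{-1}-\frac1{m_1}\Big)\Big]\to R_*$$

in probability. Since $0<1/\omega\le1/h$, we have $E(1/\omega)\to1/R_*$. Theorem 4 gives the bound.

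**Part 2.** The learner $\alpha\hat\beta_{merge}+(1-\alpha)\hat\beta_{ens}$ is smooth, equivariant and additive of size $P(P+5)/2$. This size is less than $\binom{P+2}{3}$ for $P\ge4$. Its influence function is $\{I+\alpha(S/n-I)\}r$. The decomposition in the preceding proof, now without conditioning on $\delta$, gives

$$R(T)=1+h+\frac{P+1}{\sigma_\epsilon^2}\big\{\alpha^2\,\overline{\sigma^2}+(1-\alpha)^2\tau\big\} \tag{14}$$

for every $G$. The choices $\alpha=0$ and $\alpha=1$ tie exactly when $\overline{\sigma^2}=\tau$. The minimum is at $\alpha=\tau/(\tau+\overline{\sigma^2})$, and its value converges to $R_*$.

**Part 3.** Generalized least squares has asymptotic covariance $[E\{(G+\sigma_\epsilon^2V)^{-1}\}]^{-1}$. Thus $R_{LME}=h/u$, where

$$u=\int\frac{hs}{1+hs}\,d\mu_y(s)\in(0,1).$$

The quadratic equation for the Stieltjes transform of $\mu_y$, evaluated at $-1/h$, reads $h(1-u)(1-yu)=u$. So $R_{LME}$ is the unique root larger than $h$ of

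$$Q(x)=(x-h)(x-yh)-x.$$

Direct substitution gives $Q(1+h)=-yh<0$ and $Q(R_*)=(R_*-1-h)^2>0$. Hence

$$1+h<R_{LME}<R_*<2(1+h).$$

As $y\to1$, the ratio $R_*/R_{LME}$ tends to $(1+2h)/(h+\frac12+\sqrt{h+1/4})$. This tends to $2$ as $h\to\infty$. ∎
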